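# Learning Pseudo-Independent Models: Counterexamples and a Corrected Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xiang, Hu, Cercone and Hamilton concerns the learning algorithm RML with parameter $k$. It says that, given exact data, RML returns an I-map of a pseudo-independent (PI) model under two conditions. Each block of the minimum marginally independent partition must satisfy composition and strong transitivity, and each PI submodel must have at most $k$ uncovered colored links.

We show that this theorem is false for every $k\ge2$, so it has no proof at full strength. It fails even when every PI submodel has just two colored links.

We then give a short proof of a corrected theorem. The conditions on the model are the same, but RML is followed by a completion pass. We also show that, on exact data, unmodified RML returns an I-map of any distribution over $n$ variables whose factors have at most $s$ variables each, provided $k\ge(s-1)(n-1)$.

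**Keywords:** learning, belief networks, chordal graphs, pseudo-independence.

## 1 Introduction

In a *pseudo-independent* (PI) model, some variables are independent in pairs although they depend on each other as a group. A search that adds one link at a time can miss this dependence [10]. Multi-link search over decomposable Markov networks (DMNs) was introduced to detect it [11]. Hu and Xiang [6] added backtracking, and the resulting algorithm is called RML in [9].

Theorem 5 of [6] asserts that RML with parameter $k$ learns every model whose PI submodels have at most $k$ colored links each. Theorem 16 of [9], stated there without proof, assumes two independence properties and counts only the *uncovered* colored links. The argument in [6] presumes that a submodel can be learned by adding its missing colored links. However, RML must also add any missing black links and any links needed for chordality, and these count towards $k$ as well.

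We show that both theorems are false. The closest earlier example that we know is due to Auvray and Wehenkel [1], where a single-link search over chordal graphs stops before reaching an I-map. For greedy search over equivalence classes of Bayesian networks, in contrast, composition alone guarantees an I-map in the large-sample limit [3].

We then prove the conclusion of Theorem 16, under its own conditions, for RML followed by a completion pass. This is a theorem about a modified algorithm. Its proof rests on the observation that every distribution factorizes over its collectively dependent sets. The idea of treating submodels in order of their number of colored links comes from [6, 9]. We also use the classical uniqueness property of log-linear models [2, 5] and Xiang's theorem on single-link search [8], and we include proofs of both.

Section 2 fixes the terminology, and Section 3 proves the factorization. Section 4 recalls RML. The counterexamples are in Section 5 and the positive results in Section 6.

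## 2 Overview of PI models

Let $P$ be a distribution over a set $N$ of $n$ finite-valued variables, and let $P_U$ be its marginal on $U$. We write $I(A,C,B)$ when $A$ and $B$ are independent given $C$. A graph is an *I-map* of $P$ if $I(A,C,B)$ holds whenever $C$ separates $A$ from $B$.

A set $U$ is *collectively dependent* if no two distinct $x,y\in U$ satisfy $I(x,U\setminus\{x,y\},y)$. By weak union, this is equivalent to the definition in [9].

Join two variables whenever they are marginally dependent. The connected components $N_1,\dots,N_j$ form the minimum marginally independent partition of [9]. We call them *blocks*.

**Definition 1 (PI submodel)** *A PI submodel is a collectively dependent set $m$ that meets at least two blocks. A pair in $m$ is a colored link if its ends lie in different blocks, and a black link otherwise. A colored link of $m$ is covered if it belongs to a PI submodel with fewer colored links than $m$, and uncovered otherwise.*

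This restates the definitions of [9] in terms of blocks. As in the discussion of Table 1 there, $N$ itself may be a submodel. In [9], the domain is also taken not to split into two independent sets, and each submodel is taken to be complete in the minimal I-map. Our counterexamples have both properties, and our positive results need neither.

**Definition 2** *A set of variables satisfies composition and strong transitivity if the following hold for its disjoint subsets.*

- *Composition:* $I(A,B,C)\ \&\ I(A,B,W)\Rightarrow I(A,B,C\cup W)$.
- *Strong transitivity, for nonempty $A,B,C,W$:* $I(A,B\cup V,C)\ \&\ I(B,C\cup V,W)\Rightarrow I(A,B\cup V,C\cup W)$.

We use three standard facts about chordal graphs and DMNs. Here $H$ denotes entropy, and a node is *simplicial* if its neighbors form a complete set.

**(D1)** [7] The nodes of a chordal graph $G$ can be ordered so that the earlier neighbors $pa(z)$ of each node $z$ form a complete set. The DMN distribution $P^G=\prod_z P(z\mid pa(z))$ is the same for all such orderings, and agrees with $P$ on every complete set of $G$. Its entropy is $h(G)=\sum_z H(z\mid pa(z))$. The graph $G$ is an I-map if and only if $P^G=P$.

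**(D2)** [4, 7] A chordal graph that is not complete has two nonadjacent simplicial nodes. If $x$ is simplicial in $G$ with neighbor set $X$, then $G$ is chordal exactly when $G-x$ is. In that case $P^G=P^{G-x}P(x\mid X)$ and $h(G)=h(G-x)+H(x\mid X)$.

**(D3)** [1, Proposition 1] If a link $xy$ is added to a chordal graph and the result is chordal, then $h$ decreases by the mutual information of $x$ and $y$ given their common neighbors.

## 3 How do PI submodels determine a model?

A function *factorizes over* a family $\mathcal F$ of sets if it is a product of nonnegative functions, each depending only on the variables in one member of $\mathcal F$. We put $1/0=0$. Products and quotients of functions that factorize over $\mathcal F$ then factorize over $\mathcal F$.

Lemma 3 is the basic observation. It does not require $P$ to be positive.

**Lemma 3** *Every marginal $P_U$ factorizes over the collectively dependent subsets of $U$.*

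*Proof.* If $U$ is collectively dependent, use the single factor $P_U$. Otherwise some $x,y\in U$ are independent given the rest of $U$, so
$$P_U=\frac{P_{U\setminus\{x\}}\;P_{U\setminus\{y\}}}{P_{U\setminus\{x,y\}}}.$$
Apply induction on $|U|$ to the three marginals on the right. ∎

Let $T_i$ be the set of variables in $N_i$ that belong to some PI submodel. Lemma 4 says that the blocks interact only through these variables.

**Lemma 4** *We have $P=F\prod_iP_{N_i}$, where $F$ factorizes over the PI submodels and the sets $T_i$.*

*Proof.* A collectively dependent set either is a PI submodel or lies in a block. By Lemma 3, $P=f\prod_i g_i$, where $f$ factorizes over the PI submodels and $g_i$ depends only on $N_i$. Summing out the variables outside $N_i$ gives $P_{N_i}=g_it_i$, where $t_i$ depends only on $T_i$. Take $F=f/\prod_it_i$. The identity is immediate where all $t_i$ are positive. Where some $t_i$ vanishes, so does $P_{N_i}$, and both sides are zero. ∎

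We say that a chordal graph $G$ *fits* $U$ if $P^G$ and $P$ have the same marginal on $U$. By (D1), $G$ fits each of its complete sets. Lemma 5 is a form of the uniqueness property of log-linear models [2, 5].

**Lemma 5** *If $P$ factorizes over $\mathcal F$ and a chordal graph $G$ fits every member of $\mathcal F$, then $G$ is an I-map.*

*Proof.* Put $Q=P^G$ and add the complete sets of $G$ to $\mathcal F$. Now $P$ and $Q$ both factorize over $\mathcal F$, and they agree on its members.

Suppose $P$ vanishes at a configuration. Then a factor on some $U\in\mathcal F$ vanishes there, hence so does $P_U=Q_U$, and hence so does $Q$. By symmetry, $P$ and $Q$ have the same support.

On this support, $\log P-\log Q$ is a sum of functions on members of $\mathcal F$. It therefore has the same expectation under $P$ and $Q$, which means
$$\sum (P-Q)(\log P-\log Q)=0 .$$
Every term is nonnegative and vanishes only where $P=Q$. Thus $P=Q$. ∎

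## 4 Overview of RML algorithm

As in the analysis of [9], we assume throughout that the data give $P$ exactly and that the entropy threshold is zero. Ties may be broken arbitrarily.

The procedure *lookahead*$(i)$ considers the sets of $i$ absent links whose addition leaves the graph chordal. It adds the set that decreases $h$ most, provided the decrement is positive, and repeats until no set qualifies.

RML with parameter $k$ starts from the empty graph and runs stages $l=1,\dots,k$. Stage $l$ sets $i=l$ and calls *lookahead*$(i)$ while $i\le l$. After each call, it resets $i$ to 1 if $i>1$ and links were added. Otherwise it increases $i$ by one.

Call a chordal graph *$l$-stable* if no chordal graph obtained by adding at most $l$ links has smaller entropy. The graph after stage $l$ is $l$-stable. Indeed, either the first call adds nothing to an $(l-1)$-stable graph, or the stage ends with *lookahead*$(1)$ followed by calls for $i=2,\dots,l$ that add nothing.

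The statement under study is the following.

**Claim 6 (Theorem 16 of [9])** *Let $k\ge2$ and let $P$ be a PI model such that*

- **(C1)** *every block satisfies composition and strong transitivity, and*
- **(C2)** *every PI submodel has at most $k$ uncovered colored links.*

*Then RML with parameter $k$ returns an I-map of $P$.*

## 5 Models not learnable by RML

Both examples use a parity-like distribution of the kind studied in [10]. For $v,y,u\in\{-1,1\}$, let
$$p(v,y,u)=\tfrac18\left(1+\tfrac14vy+\tfrac18vyu\right).\tag{1}$$
Each variable is uniform. The variables $v$ and $y$ are dependent, while $u$ is independent of each of them. Any two are dependent given the third: when the third equals 1, their covariance is $3/8$ or $1/8$.

Theorem 7 arranges copies of $p$ in a ring that RML cannot close. It refutes both Claim 6 and Theorem 5 of [6].

**Theorem 7** *For every $k\ge2$ there is a strictly positive PI model over $2k+4$ variables such that (C1) holds, every PI submodel has exactly two colored links, and RML with parameter $k$ does not return an I-map, however ties are broken.*

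*Proof.* Let $r=k+2$ and read indices modulo $r$. Take $r$ independent triples $(v_i,y_i,u_{i+1})$, each with distribution $p$. The domain variables are the binary variables $y_i$ and the four-valued variables $x_i=(u_i,v_i)$. Put $M_i=\{x_i,y_i,x_{i+1}\}$, and let $R$ be the ring of triangles obtained by making each $M_i$ complete.

*The conditions hold.* Let $H_i$ denote entropy computed from the coordinates of the $i$th triple alone. Since the triples are independent,
$$H(z\mid S)=\sum_{i:\,z\in M_i}H_i(z\mid S\cap M_i)\tag{2}$$
for every domain variable $z$ and every set $S$ of other domain variables.

By (2), two variables that are nonadjacent in $R$ are independent given any set of other variables. Every collectively dependent set is therefore complete in $R$, and so lies in some $M_i$, because $r\ge4$. Also by (2), two variables of $M_i$ are dependent given any set of other variables that contains the third. Hence each $M_i$ is collectively dependent, and $R$ is the minimal I-map.

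The only marginally dependent pairs are the pairs $\{x_i,y_i\}$, so these are the blocks. Condition (C1) is trivial for blocks of two variables. The PI submodels are exactly the $M_i$, and the colored links of $M_i$ are $x_ix_{i+1}$ and $y_ix_{i+1}$.

*RML fails.* Under $p$, let $\mu>0$ be the mutual information of $v$ and $y$, and let $\nu>0$ be that of $(v,y)$ and $u$. For a chordal graph $G$, sum (2) along an ordering from (D1). The $i$th triple contributes the DMN entropy of $p$ for the subgraph induced on $M_i$. For a triangle this is $3\log2-\mu-\nu$. For a forest it is $3\log2$ minus the mutual informations of the links present. Thus
$$h(G)=3r\log2-\mu\,\#\{i: x_iy_i\in G\}-\nu\,\#\{i: M_i\text{ is complete in }G\}.\tag{3}$$

By (3), stage 1 adds exactly the links $x_iy_i$. Each $M_i$ then lacks two links, and different $M_i$ share no link. So every pair adopted in stage 2 consists of the two missing links of one $M_i$. As long as at most $r-1$ of the $M_i$ are complete, the only cycles are triangles and the graph is chordal. Stage 2 therefore completes $r-1$ of them.

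Any further decrement requires completing the last one, which creates the cycle $x_1x_2\cdots x_r$. In a chordal graph, a cycle of length $r$ has at least $r-3$ chords, as one sees by splitting it along a chord and using induction. None of these chords is present. The step would thus need at least $2+(r-3)=k+1$ links, and RML adds nothing more.

Let $M_i$ be the incomplete submodel. In the returned graph, $x_i$ is the only neighbor of $y_i$, so it separates $y_i$ from $x_{i+1}$. But $I(y_i,x_i,x_{i+1})$ is false. ∎

The failure of Claim 6 does not depend on how empty sets are treated in Definition 2. If the term $vy/4$ is deleted from (1), every block is a single variable and every submodel has three colored links. The same argument then applies for each $k\ge3$, with the triangles added in stage 3. The proof also covers the implementation in [6], which requires the links added in one step to lie in one clique.

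One might try to save Claim 6 by assuming that the minimal I-map is chordal. Proposition 8 shows that a missing black link can still stop the search.

**Proposition 8** *Claim 6 fails for $k=2$ on a strictly positive model over four binary variables whose minimal I-map is complete.*

*Proof.* For $a,b,c,d\in\{-1,1\}$, let
$$Q=\frac{(2+ab)(2+bc)}{64},\qquad P=Q+\frac{acd}{128}.$$
Under $Q$, the variables $a,b,c$ form a Markov chain and $d$ is independent of them. The correlations of the pairs $ab$, $bc$ and $ac$ are $1/2$, $1/2$ and $1/4$. The distributions $P$ and $Q$ agree on every set that omits one of $a,c,d$.

The blocks of $P$ are therefore $\{a,b,c\}$ and $\{d\}$. Condition (C1) holds because strong transitivity needs four variables, while a nontrivial instance of composition on three variables needs a marginally independent pair.

The function $128P$ takes integer values. It equals 19 at $(1,1,1,1)$, and it equals $5,3,5,17$ when $a,b,c,d$, respectively, is flipped alone. If two variables were independent given the others, then 19 would divide the product of two of these four numbers. So $N$ is collectively dependent and the minimal I-map is complete.

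The only other PI submodel is $\{a,c,d\}$, whose marginal is $p$. It has the two colored links $ad$ and $cd$. This leaves $bd$ as the only uncovered colored link of $N$, so (C2) holds.

The mutual information of two uniform signs increases with their absolute correlation. By (D3), RML therefore begins by adding $ab$ and $bc$. The resulting graph $G$ has $P^G=Q$ and contains none of the three links of $\{a,c,d\}$. In a chordal graph $G'$ with at most two further links, this set is still incomplete, so $P^{G'}=Q^{G'}=Q$. Hence RML returns $G$, although $P^G\ne P$. ∎

## 6 Models learnable by RML with completion

Condition (C2) does not limit the number of links needed to complete a submodel in a chordal graph. It does limit the search needed to find the submodel. Algorithm 1 separates these two tasks.

**Algorithm 1** *RML with completion*

*Input: a distribution $P$ over $N$ and a parameter $k$.*

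1. Let $G$ be the graph returned by RML with parameter $k$. Set $\mathcal S=K=\emptyset$.
2. While some PI submodel $m\notin\mathcal S$ has at most $k$ colored links outside $K$, add $m$ to $\mathcal S$ and add its colored links to $K$.
3. Let $\mathcal F$ consist of the members of $\mathcal S$ and the sets $N_i\cap\bigcup\mathcal S$.
4. While $G$ does not fit some $U\in\mathcal F$, make $U$ complete and then, if necessary, add links to make $G$ chordal.
5. Return $G$.

The blocks are found by pairwise tests. Line 2 tests a set for collective dependence only if it meets at least two blocks and has at most $k$ between-block pairs outside $K$.

Lemma 9 deals with the inside of a block. It is the theorem of Xiang [8] that is quoted as Theorem 15 in [9].

**Lemma 9** *If $U$ satisfies composition and strong transitivity, then every 1-stable chordal graph $G$ on $U$ is an I-map of $P_U$.*

*Proof.* We use induction on $|U|$. A complete graph is an I-map. Otherwise, take nonadjacent simplicial nodes $x,y$ with neighbor sets $X,Y$, where $|X|\le|Y|$.

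Adding a link not incident to $x$ leaves $x$ simplicial, so $G-x$ is 1-stable by (D2). The same holds for $G-y$. By induction, both are I-maps of their marginals. With $Z=U\setminus\{x,y\}$, this gives
$$I(x,X,Z\setminus X)\quad\text{and}\quad I(y,Y,Z\setminus Y).\tag{4}$$

We claim that $I(x,X,y)$. If $X\subseteq Y$, then $x$ stays simplicial when $xy$ is added, so the graph stays chordal. The claim follows from 1-stability and (D3). Otherwise both $X\setminus Y$ and $Y\setminus X$ are nonempty. The claim then follows from (4) by strong transitivity, with
$$A=\{x\},\quad B=X\setminus Y,\quad C=Y\setminus X,\quad V=X\cap Y,\quad W=\{y\}.$$

By composition, $x$ is independent of all remaining variables given $X$. Hence $P_U=P_{U\setminus\{x\}}P(x\mid X)=P^{G-x}P(x\mid X)=P^G$. ∎

Theorem 10 is the corrected form of Claim 6.

**Theorem 10** *Under (C1) and (C2), Algorithm 1 returns a chordal I-map of $P$. If RML has already found an I-map, that graph is returned unchanged.*

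*Proof.* Line 2 finds every PI submodel. If not, take a missed submodel $m$ with the fewest colored links. Each covered link of $m$ belongs to a submodel that was found, and so lies in $K$. By (C2), at most $k$ colored links of $m$ lie outside $K$, and the loop could not have stopped. Thus $\mathcal F$ consists of all PI submodels and the sets $T_i$.

Let $G_1$ be the graph after stage 1 of RML. It has no link between blocks. The first such link would join independent variables with no common neighbor, and its decrement would be zero by (D3). The restriction of $G_1$ to each block is therefore 1-stable. By (C1) and Lemma 9, each $P_{N_i}$ factorizes over the complete sets of $G_1$.

Line 4 terminates because a set, once complete, remains fitted. The final graph fits every member of $\mathcal F$. Since it contains $G_1$, it also fits every complete set of $G_1$. By Lemma 4, $P$ factorizes over these two families together, so the graph is an I-map by Lemma 5.

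Finally, a chordal I-map fits every set, so line 4 does not alter it. ∎

The search for submodels keeps the advantage intended in [9]: the exponent of $n$ depends only on $k$. Suppose each variable lies on at most $\Delta$ colored links. In a set tested in line 2, choose $x$ and $y$ from different blocks. Every other member is either joined to $x$ or $y$ by a colored link, or contributes its own between-block pair outside $K$. There are at most $2\Delta$ possible members of the first kind, and the set has at most $k$ of the second. So at most $4^{\Delta}n^{k+2}$ distinct sets are tested, each with at most $2\Delta+k+2$ variables. We claim no such bound for line 4, where the sets $T_i$ and the resulting cliques may be large.

Condition (C1) can be dropped if line 3 uses the whole blocks $N_i$. The I-map property then follows from the first paragraph of the proof together with Lemmas 3 and 5. The price is a comparison of marginals over each entire block.

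Theorem 11 gives a guarantee for RML without the completion pass. It counts all the links that a step needs, whether colored, black or added for chordality.

**Theorem 11** *Let $P$ factorize over $\mathcal F$, and let $G$ be returned by RML with parameter $k$. Suppose each $U\in\mathcal F$ is complete in some chordal graph obtained from $G$ by adding at most $k$ links. Then $G$ is an I-map. In particular, this holds if every member of $\mathcal F$ has at most $s$ variables and $k\ge(s-1)(n-1)$.*

*Proof.* Fix $U\in\mathcal F$ and let $G'$ be such a graph. The distributions $P^G$ and $P^{G'}$ agree on the complete sets of $G$, over which $P^G$ factorizes. So $\log P^G$ has the same expectation under both, and their Kullback–Leibler divergence is
$$\mathrm{KL}(P^{G'}\,\|\,P^G)=h(G)-h(G').$$
The right side is at most zero because $G$ is $k$-stable. Hence $P^G=P^{G'}$, and $G$ fits $U$. Lemma 5 now applies.

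For the last statement, join all but one of the nodes of $U$ to every other node of $N$. This completes $U$ with at most $(s-1)(n-1)$ links. The result is chordal: a cycle of length at least four through one of these nodes has a chord, and every other cycle lies in $G$. ∎

The model of Theorem 7 has $s=3$ and defeats $k=n/2-2$. For $s=3$, linear growth of $k$ with $n$ is therefore both necessary and sufficient in the worst case.

## 7 Conclusion

A bound on the uncovered colored links, or even on all colored links of each submodel, does not ensure that RML returns an I-map. The search can be stopped by the links needed for chordality or by a black link that the single-link stage had no reason to add.

The bound does ensure that all PI submodels can be found by looking at most $k$ colored links ahead. With exact data and the original conditions on the blocks, a completion pass based on these submodels yields an I-map. We have not addressed sampling error, or how to keep the cliques created by this pass small.
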